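\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[titletoc,title]{appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\title{The Cubic Cost of Estimation in Adaptive Search\\
with Valid Confidence Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hesitant Adaptive Search with Estimation samples from the level set of an upper
confidence bound. Linz and Zabinsky bounded its number of noisy evaluations by a
cubic function of the dimension $n$, with other problem constants held fixed. We
determine the optimal cost of searches of this kind. We consider Gaussian noise of
variance $\sigma^2$ and all searches that sample level sets uniformly, decide from
observed values, and keep every level above the minimum with probability
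$1-\delta$, whatever the objective. For convex problems with initial gap at most one
and $\sigma\ge\epsilon\ln(1/\epsilon)$, the optimal number of evaluations to bring
the level within $\epsilon$ of the minimum has order
\[
\frac{\sigma^2}{\epsilon^2}\,\ln(1/\delta)
\left(1+\frac{n}{\ln\ln(1/\delta)}\right)^3 .
\]
Under a regularity condition on level set volumes, we also find the exact leading
constant for each problem as $n\to\infty$ and then $\delta\to0$. In this limit,
single observations cost six times as much as preassigned replications, and
$(\ln\ln(1/\delta))^3$ times as much as adaptive replications. On a family of
Lipschitz problems, the adaptive lower bound also holds for searches that see the
sampled points and evaluate anywhere.
\end{abstract}

\section{Introduction}

Pure Adaptive Search and Hesitant Adaptive Search describe what a random search
could achieve if it were able to sample from improving level sets. On convex or
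Lipschitz problems with exact function values, their expected number of iterations
grows linearly with dimension, provided that the probability of improvement is
bounded below \cite{BW,PSZ,ZS}.

Linz and Zabinsky \cite{LZ} carried this framework over to noisy objectives. Their
Hesitant Adaptive Search with Estimation (HAS-E) replicates each point, computes an
upper confidence bound on its value, and samples from the level set of that bound.
They obtain a cubic upper bound on function evaluations, interpret it as favoring
few replications, and name single observation search \cite{KSZ} as a direction for
further work. This leaves two questions. Can a better use of the observations lower
the cubic exponent? How many replications should a point receive?

We answer both questions for searches that sample level sets uniformly, decide from
values observed with Gaussian noise, and use levels that are simultaneous
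$1-\delta$ upper confidence bounds on the minimum. Such a search may pool
observations across points and iterations in any way.
Theorems~\ref{thm:cone} and~\ref{thm:convex} give the optimal order of its cost on
convex problems, provided that the noise is not much smaller than the target
accuracy. The exponent three cannot be lowered, and the coefficient of $n^3$ depends
on the confidence level through $\ln(1/\delta)/(\ln\ln(1/\delta))^3$.

Theorems~\ref{thm:sharp} and~\ref{thm:attain} are our main results. Let $p(y)$ be
the relative volume of the level set at $y$. Suppose that its logarithm grows at the
local rate $n\lambda(y)$, in the sense of Assumption~\ref{as:rate}. As $n\to\infty$
and then $\delta\to0$, the optimal cost of descending from level $1$ to level $z$ is
asymptotic to
\begin{equation}\label{eq:main}
\frac{6\sigma^2\ln(1/\delta)}{G}\int_z^1\bigl(n\lambda(y)\bigr)^3dy,
\qquad
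G=\begin{cases}
1&\text{single observations,}\\
6&\text{preassigned replications,}\\
(\ln\ln(1/\delta))^3&\text{adaptive replications.}
\end{cases}
\end{equation}
In each class this cost is attained without knowledge of $\lambda$. Without noise,
Pure Adaptive Search takes about $\int_z^1 n\lambda(y)\,dy$ iterations, so
estimation cubes the integrand. Theorem~\ref{thm:lip} gives Lipschitz problems on
which access to the coordinates of the points does not reduce the adaptive cost.

We know of no earlier lower bound for this model. The closest work is that of
Kaufmann, Koolen and Garivier \cite{KKG}, who test whether the lowest of finitely
many means is below a given threshold. Their analysis uses a change of measure that
raises low means to the threshold, and they discuss summing evidence over arms. We
use both ideas. Here, however, a continuum of thresholds must be passed, and each one
passed changes the population being sampled. Gong and Sellke \cite{GS} found a
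different iterated logarithm for infinitely many arms: selecting a good arm on a
fixed budget takes order $\ln(1/\delta)(\ln\ln(1/\delta))^2$ observations. Our
screening step is the usual device in that literature of drawing many arms and
keeping the apparent best. Integral formulas are also known for certified Lipschitz
optimization \cite{BCG,Zhao}, and \cite{Zhao} averages over a continuum of
alternatives, as we do. That problem has no level set sampler, and its certificate
bounds the minimum from the opposite side.

\section{Preliminaries}

Consider the problem
\begin{equation}
\min_{x\in S}f(x), \tag{$P$}
\end{equation}
where $S\subset\mathbb R^n$ is compact and $f$ is Borel measurable. Write $y_*$ for
the minimum, $S_y=\{x\in S:f(x)<y\}$ for a level set, $\nu$ for volume, and
$p(y)=\nu(S_y)/\nu(S)$. We choose units so that the search starts at level $1$. We
call $f$ \emph{admissible} if its minimum is attained, $0\le y_*<1$, and
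$\nu(S_y)>0$ for every $y>y_*$. An evaluation at $x$ returns $f(x)$ plus independent
$N(0,\sigma^2)$ noise, with $\sigma$ known.

HAS-E evaluates each new point a preassigned number of times and forms a $1-\alpha$
confidence interval for its value. It then either hesitates or samples from $S_y$,
where $y$ is the upper end of the interval at the best point so far. Corollary~4 of
\cite{LZ} bounds the expected number of evaluations by a cubic in $n$ times
$(r_{y_*+\epsilon}\mathcal K_q)^{-2}$. Here $r_{y_*+\epsilon}$ is an inscribed
radius, and $\mathcal K_q$ measures how far a level can rise before the volume of its
level set grows by the factor $1/q$. These constants can depend on $n$. For
$f(x)=\|x\|$ on the unit ball, $r_\epsilon=\epsilon$ and
$\mathcal K_q\le\epsilon(q^{-1/n}-1)/2$, so for fixed $q$ the bound is at least of
order $n^5\sigma^2/\epsilon^4$.

A \emph{search} is any randomized sequential rule with two operations.
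\begin{itemize}
\item It may \emph{call} a level $y\le1$. A new point is then drawn uniformly from
$S_y$ and evaluated once.
\item It may \emph{replicate}, that is, evaluate any earlier point again.
\end{itemize}
Unless stated otherwise, the search sees the observations but not the coordinates of
the points. Hesitation uses no evaluations, so we omit it. A \emph{single
observation} search never replicates. A \emph{preassigned} search chooses the number
of evaluations of a point together with its level, before the point is drawn, and
makes them at once. This number may depend on all earlier observations. An
\emph{adaptive} search has no restriction on its replications.

A call at a level $y\le y_*$ asks for a point of the empty set. We call this a
\emph{failure}, and it ends the run. A search is \emph{$\delta$-valid} if its
probability of failure is at most $\delta$ for every admissible $f$ on $S$.
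Equivalently, its levels are simultaneous $1-\delta$ upper confidence bounds on
$y_*$. Some requirement of this kind is needed for estimation to matter. Otherwise
one could call $1,1-\epsilon,1-2\epsilon,\ldots$ and pass through the target without
looking at any observation.

A search \emph{reaches} $z$ within $N$ evaluations if it calls a level in $(y_*,z]$
after at most $N$ evaluations. It \emph{hits} $z$ when it evaluates a point with
$f(x)\le z$, which is the criterion of \cite{LZ}. A search that reaches $z$ hits it
on the next evaluation. Throughout,
\[
0<\delta\le1/16,\qquad L=\ln(1/\delta),\qquad \ell=\ln L>1 .
\]

\section{Lower Bounds for Valid Searches}

The functions $f$ and $\max(f,t)$ have the same level sets above $t$, and a call at
$t$ is a failure for the second. A valid search must therefore distinguish them by
evaluations before it passes $t$. This takes about $L$ units of relative entropy for
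\emph{every} $t$. An evaluation at depth $d$ below the current level supplies
$u^2/(2\sigma^2)$ units to the level at height $u$ above the point, hence
$d^3/(6\sigma^2)$ in total over the levels not yet passed. Typical depths have order
$1/n$. The main task in the proofs is to limit the number of evaluations that an
adaptive search can direct to unusually deep points.

\begin{theorem}\label{thm:cone}
Let $n\ge1$, $\sigma>0$ and $0<\epsilon\le1/2$, and let
$f(x)=1-2\epsilon+2\epsilon\|x\|$ on the unit ball. If a $\delta$-valid search
reaches $y_*+\epsilon$ within $N$ evaluations with probability at least $3/4$, then
\[
N\ge c_0\,\frac{\sigma^2L}{\epsilon^2}\left(1+\frac n\ell\right)^3
\]
for an absolute constant $c_0>0$. If the search is preassigned, then
$N\ge\sigma^2n^3L/(128\epsilon^2)$, even if it sees the coordinates of its points.
\end{theorem}

\noindent\textbf{Proof:} See Appendix~\ref{app:lower}.
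\medskip

The proof uses validity only for the convex functions $\max(f,t)$. The second bound
applies to HAS-E with uniform sampling and any replication schedule, when it samples
at most $k$ points and $k\alpha/2\le\delta$. HAS-E identifies its best point by exact
comparisons, but on this particular $f$ those comparisons are a fixed function of the
coordinates, and levels above $1$ can be replaced by $1$. If the resulting rule is
run on any other objective, it fails only when one of its $k$ upper confidence limits
is wrong. It is therefore $\delta$-valid.

To obtain exact constants, we fix $\sigma>0$ and $z\in(0,1)$ and consider one problem
in each dimension.

\begin{assumption}\label{as:rate}
Each $f_n$ is admissible, has minimum below $z$, and has a continuous range
distribution $p$. There is a continuous $\lambda:[z,1]\to(0,\infty)$ such that, for
$X$ uniform on $S_y$, the scaled improvement $V=n(y-f_n(X))$ satisfies:
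\begin{enumerate}[(i)]
\item $P(V>u)\to e^{-\lambda(y)u}$ as $n\to\infty$, for every $u>0$, uniformly in
$y\in[z,1]$;
\item $E[V^4]$ is bounded uniformly in $n$ and $y\in[z,1]$.
\end{enumerate}
\end{assumption}

The cone $\|x\|$ on the unit ball satisfies the assumption with $\lambda(y)=1/y$.
Multimodal examples are given by $f_n(x)=n^{-1}\sum_i\varphi(x_i)$ on $[0,1]^n$, where
$\varphi$ is continuous, has minimum $0$ and mean $\bar\varphi>1$, and takes no value
on a set of positive measure. By Petrov's theorem \cite{Petrov},
$p(y)=(C(y)+o(1))n^{-1/2}e^{-n\Phi(y)}$ uniformly on compact subsets of
$(0,\bar\varphi)$, where $C$ is continuous and positive and $\Phi$ is the Cram\'er
rate function. This gives (i) with $\lambda=-\Phi'$. It also gives (ii), because each
step of $1/n$ down through $[z/2,1]$ reduces $p$ by at least a fixed factor.

Let
\begin{equation}\label{eq:B}
H=\int_z^1\lambda(y)^3dy,\qquad B=6\sigma^2n^3H,
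\end{equation}
so that the cost in \eqref{eq:main} is $BL/G$.

\begin{theorem}\label{thm:sharp}
Suppose Assumption~\ref{as:rate} holds. Let $G=1$, $6$ or $\ell^3$ for single
observation, preassigned or adaptive searches, respectively. For every $\xi\in(0,1)$,
every sufficiently small $\delta$, and all sufficiently large $n$ (depending on
$\delta$), each $\delta$-valid search in the class hits $z$ within $(1-\xi)BL/G$
evaluations with probability at most $\xi$.
\end{theorem}

\noindent\textbf{Proof:} See Appendix~\ref{app:lower}.
\medskip

The three values of $G$ have a common interpretation. In units of $1/(n\lambda)$, the
depth of a new point is approximately a standard exponential variable $D$. Single
observations reveal only the mean depth, and $(E[D])^3=1$. Preassigned replications
reveal individual depths, and $E[D^3]=6$. An adaptive search can screen nearly $L$
points for less than the cost of one confirmation at confidence $1-\delta$, and the
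deepest of them has depth about $\ln L=\ell$.

On the cone, the coordinates of the sampled points would reveal the minimizer. The
next theorem shows that this advantage can disappear on multimodal problems.

\begin{theorem}\label{thm:lip}
There are random functions $f_n$ on $[0,1]^n$, with Lipschitz constant at most $2n^2$
and with $y_*\to0$ in probability, that have the following property. For each fixed
$z\in(0,1)$ and $\sigma>0$, the conclusion of Theorem~\ref{thm:sharp} holds with
$\lambda(y)=1/y$ and $G=\ell^3$ for every $\delta$-valid search, even if it sees
coordinates and may evaluate any point of $[0,1]^n$. The probability includes the
choice of $f_n$.
\end{theorem}

\noindent\textbf{Proof:} See Appendix~\ref{app:lower}.

\section{Pooled Level Search with Estimation (PLS-E)}

We now define a search that attains these bounds. Like HAS-E, it assumes an exact
level set sampler. It differs from HAS-E by crediting each observation to several
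levels that are still ahead.

A \emph{round} at level $y$ produces $m$ sample means $\hat y_1,\ldots,\hat y_m$, each
based on $R$ new evaluations. There is one type of round for each class.
\begin{itemize}
\item \emph{Single observation} ($m=1$). Draw $R$ points from $S_y$ and evaluate each
once.
\item \emph{Preassigned.} Draw $m$ points from $S_y$ and evaluate each $R$ times.
\item \emph{Screening} ($m=1$). Draw $M$ points from $S_y$ and evaluate each $r$
times. Select the point with the lowest sample mean, and let $\hat y_1$ be the mean of
$R$ further evaluations of it.
\end{itemize}
For a parameter $\eta\in(0,1)$, the evidence of the round that $y_*<t$ is
\begin{equation}\label{eq:e}
e(t)=\sum_{i=1}^m\left[\frac{(1-\eta)R\,(t-\hat y_i)_+^2}{2\sigma^2}
-\frac12\ln\frac1\eta\right].
\end{equation}
A stage takes as input a starting level $y$, a step $h$, a threshold $L'$, and
positive integers $J$, $K$ and $T$.

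\medskip
\noindent\textbf{One stage of Pooled Level Search with Estimation (PLS-E)}
\begin{itemize}
\item \textbf{Step 0:} Set $t_i=y-ih$ and $Q_i=0$ for all $i\ge0$. Set $j=0$.
\item \textbf{Step 1:} Perform a round at level $t_j$. For $k=1,\ldots,K$, add
$e(t_{j+k})$ to $Q_{j+k}$. If $Q_{j+1}\ge L'$, increase $j$ by one.
\item \textbf{Step 2:} If $j=J$, or if $T$ rounds have been performed, return $t_j$.
Otherwise go to Step 1.
\end{itemize}
PLS-E starts at level $1$, begins each later stage at the level returned by the
previous one, and ends by calling the last level returned. The parameters are given
in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:convex}
Let $n\ge1$, $0<\epsilon\le1/2$ and $\sigma\ge\epsilon\ln(1/\epsilon)$. With screening
rounds and parameters depending only on $(n,\epsilon,\sigma,\delta)$, PLS-E is
$\delta$-valid. For every admissible convex $f$ on a convex set $S$, it reaches
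$y_*+\epsilon$ with probability at least $3/4$ within
\[
C_0\,\frac{\sigma^2L}{\epsilon^2}\left(1+\frac n\ell\right)^3
\]
evaluations, where $C_0$ is an absolute constant.
\end{theorem}

\noindent\textbf{Proof:} See Appendix~\ref{app:upper}.
\medskip

This matches Theorem~\ref{thm:cone} in all four parameters. The next theorem matches
the constants in Theorem~\ref{thm:sharp}.

\begin{theorem}\label{thm:attain}
For each of the three classes and each $\xi\in(0,1)$, there is a $\delta$-valid
version of PLS-E in that class, depending only on $(n,\sigma,\delta,\xi)$, with the
following property. Under Assumption~\ref{as:rate}, for every sufficiently small
$\delta$ and all sufficiently large $n$ (depending on $\delta$), it reaches $z$ within
$(1+\xi)BL/G$ evaluations with probability at least $1-\xi$.
\end{theorem}

\noindent\textbf{Proof:} See Appendix~\ref{app:upper}.

\begin{corollary}
Fix $\epsilon\in(0,1)$ and $\sigma>0$, and let $n\to\infty$ and then $\delta\to0$. For
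$f(x)=\|x\|$ on the unit ball, the least budget with which a $\delta$-valid search
hits $\epsilon$ with probability at least $3/4$ is asymptotic to
\[
\frac3G\,\sigma^2n^3\left(\epsilon^{-2}-1\right)\ln(1/\delta)
\]
in each of the three classes. For the random functions of Theorem~\ref{thm:lip}, the
same formula with $G=\ell^3$ holds for searches that see coordinates and evaluate
anywhere.
\end{corollary}

\noindent\textbf{Proof:} Here $H=(\epsilon^{-2}-1)/2$. Apply
Theorems~\ref{thm:sharp}, \ref{thm:lip} and~\ref{thm:attain}. The last paragraph of the
proof of Theorem~\ref{thm:lip} transfers the upper bound from the cone to the random
functions. \qed

\section{Discussion and Conclusion}

When the levels of a search must be valid confidence bounds, a cubic number of
evaluations is necessary, and on convex problems it is sufficient. Pooling and
reallocation of observations change the coefficient but not the exponent.

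In the limit studied here, replication is also more efficient than drawing new
points. The optimal adaptive search spends almost all of its evaluations confirming
points that it has already screened, and two batches of replications per point are
enough. The best single observation search is more expensive by a factor that is
unbounded as $\delta\to0$.

The lower bounds depend on validity. They do not apply to a search that risks an
empty level set with high probability, such as HAS-E with fixed $\alpha$ over a long
run may do. They also do not apply to a sampler that takes a quantile as its input,
as in the Quantile Adaptive Search of \cite{LZ}. The exact constants are asymptotic,
and we make no claim about their accuracy for moderate $n$ and $\delta$. Finally, the
single observation bound uses discontinuous alternatives. We have not determined its
constant when validity is required only for convex objectives.

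\begin{appendices}

\section{Proofs of the Lower Bounds}\label{app:lower}

\subsection{Two Lemmas}

Fix a $\delta$-valid search, a target $z$ and a budget $N$. Stop the run when the
search first names a level at most $z$, without executing that call, and let $A$ be
the event that this happens. Also stop before any other operation, or preassigned
batch, that would exceed the budget. Let the $j$th point of the stopped run have level
$y_j>z$, true value $v_j$, and $R_j$ evaluations, so that $\sum_jR_j\le N$. For
$t\in[z,1)$ put
\[
I_t=\frac1{2\sigma^2}\sum_{j:\,y_j>t}R_j(t-v_j)_+^2 .
\]
Fix a number $I$ with $1/2\le I<L$, and let $\omega=\exp(-(\sqrt L-\sqrt I)^2)$.

\begin{lemma}\label{lem:info}
For each $t\in[z,1)$ we have $P(A,\ I_t\le I)\le\omega$. This holds even if the search
sees coordinates.
\end{lemma}

\noindent\textbf{Proof:} Stop the run already when it first names a level at most $t$.
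Let $P$ and $\tilde P$ be the laws of this shorter run under $f$ and under the
admissible function $\max(f,t)$. Their level sets above $t$ agree, so only the
observations contribute to $\Lambda=dP/d\tilde P$. Let $I'$ be the sum of
$(t-f(x))_+^2/(2\sigma^2)$ over the evaluations of the shorter run. Then $I'\le I_t$.
Integrating one Gaussian observation at a time gives
\[
\tilde E\bigl[\Lambda^u e^{-u(u-1)I'}\bigr]=1\qquad(u>1).
\]
Let $F$ be the event that a level at most $t$ is named and $I'\le I$. It contains
$A\cap\{I_t\le I\}$, and validity gives $\tilde P(F)\le e^{-L}$. By H\"older's
inequality,
\[
P(F)\le\tilde E[\Lambda^u1_F]^{1/u}\,\tilde P(F)^{1-1/u}
\le e^{(u-1)I-(1-1/u)L}.
\]
Take $u=\sqrt{L/I}$. \qed
\medskip

Let $\lambda$ be any positive continuous function on $[z,1]$, and define $H$ and $B$
by \eqref{eq:B}. Let $\mu$ be the probability measure on $[z,1)$ with density
$\lambda^3/H$. Set
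\[
Z_j=\int_{t<y_j}\min\left(1,\frac{R_j(t-v_j)_+^2}{2\sigma^2I}\right)\mu(dt),
\qquad Z=\min\Bigl(1,\sum_jZ_j\Bigr).
\]
Since $Z\ge\int\min(1,I_t/I)\,\mu(dt)$, integrating Lemma~\ref{lem:info} gives
\begin{equation}\label{eq:avg}
E[1_A(1-Z)]\le\omega .
\end{equation}
Consequently, if $\sum_jZ_j\le\kappa+Z'$ for a constant $\kappa$ and a random variable
$Z'\ge0$, then
\begin{equation}\label{eq:master}
(1-\kappa)P(A)\le\omega+E[Z'] .
\end{equation}
For $v<y$ define
\[
\lambda^+(y,v)=\max\{\lambda(t):\max(v,z)\le t\le y\},\qquad
D(y,v)=n\lambda^+(y,v)(y-v).
\]
The function $D(y,v)$ is decreasing in $v$. Write $D_j=D(y_j,v_j)$. Bounding the
minimum in $Z_j$ by each of its two arguments gives
\begin{equation}\label{eq:Zj}
Z_j\le\frac{R_jD_j^3}{BI},\qquad
Z_j\le\frac{\lambda^+(y_j,v_j)^3(y_j-v_j)}{H}.
\end{equation}

For an adaptive search, $R_j$ and $D_j$ are dependent. The next lemma controls this
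dependence. Its proof shows that a search that often replicates deep points must also
spend evaluations on shallow ones.

\begin{lemma}\label{lem:deep}
Suppose the search does not see coordinates. Let $c,\psi>0$ be such that, for every
$y\in(z,1]$ and $X$ uniform on $S_y$, the variable $D=D(y,f(X))$ satisfies
$P(D>c)\le1/2$ and $E[D^3;D>c]\le\psi$. Then
\[
\left(1-\frac{c^3N}{BI}\right)P(A)\le\omega+\frac{36\,\psi N}{B}.
\]
\end{lemma}

\noindent\textbf{Proof:} By \eqref{eq:Zj}, we may use \eqref{eq:master} with
$\kappa=c^3N/(BI)$ and $Z'=\sum_jZ_j1\{D_j>c\}$.

Fix $j$. Condition on the $j$th call being executed and on everything before it, and
write $y=y_j$. Let $P_v$ be the law of the rest of the run given $v_j=v$. Take $v$ and
$v'$ with $D(y,v)>c\ge D(y,v')$, so that $v<v'<y$. The value of point $j$ affects the
run only through its own observations. Hence
\begin{equation}\label{eq:kl}
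\mathrm{KL}(P_{v'}\|P_v)\le\frac{(y-v)^2}{2\sigma^2}E_{v'}[R_j].
\end{equation}
Let $\tau=\min(1,R_j(y-v)^2/\sigma^2)$. For all $x>0$ we have
$x\le2\ln2+2(x-1-\ln x)$, and the last term is nonnegative. Apply this to
$x=dP_v/dP_{v'}$, multiply by $\tau\in[0,1]$, and integrate with respect to $P_{v'}$.
This yields
\[
E_v[\tau]\le2\ln2\,E_{v'}[\tau]+2\,\mathrm{KL}(P_{v'}\|P_v)
\le\frac{3(y-v)^2}{\sigma^2}E_{v'}[R_j].
\]
Since $2I\ge1$, we have $Z_j\le\tau\lambda^+(y,v)^3(y-v)/H$ when $v_j=v$. Therefore
\[
E_v[Z_j]\le\frac{18\,D(y,v)^3}{B}\,E_{v'}[R_j].
\]
Average $v'$ over the law of $v_j$ given $D_j\le c$. This event has probability at
least $1/2$, so the average of $E_{v'}[R_j]$ is at most twice the conditional mean of
$R_j$. Now integrate $v$ over $\{D_j>c\}$ and remove the conditioning. We obtain
$E[Z_j;D_j>c]\le36\psi E[R_j]/B$. Summing over $j$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:cone}}

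Take $z=1-\epsilon$, $\lambda\equiv1/(2\epsilon)$ and $I=L/4$. Then
$B=3\sigma^2n^3/(4\epsilon^2)$ and $\omega=\delta^{1/4}\le1/2$, while $P(A)\ge3/4$. A
point drawn at level $y$ has value $y_*+(y-y_*)U^{1/n}$, with $U$ uniform on $(0,1)$.
Thus $D\le n(1-U^{1/n})\le-\ln U$. It follows that $P(D>\ell)\le1/L<1/2$ and
\[
E[D^3;D>\ell]\le\int_\ell^\infty u^3e^{-u}du\le\frac{16\ell^3}{L}.
\]
Lemma~\ref{lem:deep} with $c=\ell$ gives $3/4\le1/2+580\ell^3N/(BL)$, so
$N\ge BL/(2320\ell^3)$.

Also $I_z\le N\epsilon^2/(2\sigma^2)$, so Lemma~\ref{lem:info} forces
$N>\sigma^2L/(2\epsilon^2)$. The two bounds imply the first claim, because
$(1+x)^3\le8\max(1,x^3)$.

For a preassigned search, $R_j$ is chosen before point $j$ is drawn, whether or not
coordinates are seen. Since $E[D^3]\le6$, \eqref{eq:Zj} gives $E[Z]\le24N/(BL)$. By
\eqref{eq:avg}, $E[Z]\ge1/4$. Hence $N\ge BL/96$, which is the second claim. \qed

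\subsection{Proof of Theorem~\ref{thm:sharp}}

Let $N=(1-\xi)BL/G$. We first show that $P(A)\to0$ as $n\to\infty$ and then
$\delta\to0$, uniformly over the searches in the class. Choose $\eta\in(0,1)$ with
$(1-\xi)(1+\eta)^3<1-\eta$, and set $I=(1-\eta)L$. Then $\omega\to0$ as $\delta\to0$.
By Assumption~\ref{as:rate} and the uniform continuity of $\lambda$, the variable
$D(y,f_n(X))$ converges in law to a standard exponential variable, uniformly in $y$.
Its fourth moment is bounded, so its full and truncated third moments converge
uniformly as well.

\emph{Adaptive searches.} Put $c=(1+\eta)\ell$. For large $n$, Lemma~\ref{lem:deep}
applies with $\psi=17c^3L^{-1-\eta}$. The quantity $c^3N/(BI)$ is a constant less than
one, and $\psi N/B=O(L^{-\eta})$. Thus $P(A)\to0$.

\emph{Preassigned searches.} Let $\mathcal F_j$ be the history, including true values,
up to the choice of $y_j$ and $R_j$. For large $n$, \eqref{eq:Zj} gives
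\[
\sum_jE[Z_j\mid\mathcal F_j]\le\kappa:=\frac{6(1+\eta)N}{BI}<1.
\]
Multiplying the two bounds in \eqref{eq:Zj} and using the fourth moment gives
$E[Z_j^2\mid\mathcal F_j]=O(R_j/(nBI))$. Let
$Z'=|\sum_j(Z_j-E[Z_j\mid\mathcal F_j])|$. By orthogonality of martingale differences,
$E[Z'^2]=O(1/n)$. Now apply \eqref{eq:master}.

\emph{Single observation searches.} Let $\bar f(y)$ be the mean of $f=f_n$ on $S_y$. On
$[z,1]$ it is continuous and nondecreasing, and $\bar f(y)<y$. Given $t\in[z,1)$,
choose $t'\in(t,1)$ with $\bar f(t')=t$ if $\bar f(1)>t$, and set $t'=1$ otherwise. Let
$f^t$ equal $t$ on $S_{t'}$ and $f$ elsewhere. This function is admissible and has
minimum $t$. Under $f^t$, a call at $y\in(t,t']$ gives the value $t$. A call at $y>t'$
gives a conditional expectation of $f(X)$, with $X$ uniform on $S_y$. In both cases the
value has mean $\max(\bar f(y),t)$ and variance $O(n^{-2})$.

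Under either $f$ or $f^t$, replace the true value at each call by its mean. Let $U$ and
$U'$ be independent copies of the centered value, which lies in $[-1,1]$. The $\chi^2$
divergence of the original observation from its Gaussian replacement is
\[
E\bigl[e^{UU'/\sigma^2}\bigr]-1=O\bigl(E[U^2]^2\bigr)=O(n^{-4}).
\]
There are at most $N=O(n^3)$ observations. By the chain rule for relative entropy and
Pinsker's inequality, the replacement changes the law of the stopped run by
$O(n^{-1/2})$ in total variation, uniformly in $t$.

In the two Gaussian experiments, a call at $y>t$ has mean $\bar f(y)$ and
$\max(\bar f(y),t)$, respectively. In the second, a level at most $t$ is named with
probability at most $2\delta$ when $n$ is large. The proof of Lemma~\ref{lem:info}
therefore applies to the first, with $v_j=\bar f(y_j)$ and with $L-\ln2$ in place of
$L$. Now $D_j\to1$ uniformly. Hence \eqref{eq:Zj} and \eqref{eq:master} apply with
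$Z'=0$ and $\kappa=(1+\eta)N/(BI)<1$, and again $P(A)\to0$.

\emph{Hitting.} Choose $z'>z$ so close to $z$ that $(1-\xi)B\le(1-\xi/2)B'$, where $B'$
is defined by \eqref{eq:B} with $z'$ in place of $z$. By the above, the probability of
naming a level at most $z'$ within $N$ evaluations tends to zero. By
Assumption~\ref{as:rate}(ii), a call above $z'$ hits $z$ with probability $O(n^{-4})$,
and there are $O(n^3)$ calls. This proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:lip}}

For $n\ge2$, divide $[0,1]^n$ into $n^n$ cubes of side $1/n$. Give the cubes
independent heights $a$, with $P(a<v)=v^{n-1}$ on $[0,1]$. On the cube with center
$x_0$ and height $a$, define
\[
f_n(x)=\max(a,\phi(x)),\qquad \phi(x)=\bigl(2n\|x-x_0\|_\infty\bigr)^n .
\]
This function equals $1$ on the boundary of every cube. It is $2n^2$-Lipschitz and
almost surely admissible. Also $P(y_*>2/n)\le\exp(-n^n(2/n)^{n-1})\to0$. At a uniform
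point of a cube, $\phi$ is uniform on $[0,1]$.

A call at level $y$ can be generated by drawing uniform cubes until one has $a<y$, and
then drawing a uniform point of $\{\phi<y\}$ in that cube. Generate each height when it
is first needed. Define an \emph{ideal experiment} in the same way, except that every
draw is treated as a new cube with a fresh height, and rejected draws are forgotten.
The two experiments can be coupled to agree until a draw repeats a cube that was
previously drawn or evaluated, or the search evaluates in a rejected cube.

In the ideal experiment, the number of draws in a call above $z$ is geometric with mean
at most $z^{-n}$. The rejected cubes are uniform and independent of all that the search
sees. If $\Theta$ is the total number of draws in the stopped run, a union bound shows
that the experiments disagree with probability at most
\[
E[(\Theta+N)^2]/n^n=O\bigl(N^2z^{-2n}n^{-n}\bigr)=o(1).
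\]

Now let $j$ index the cubes that the search meets. Let $v_j$ be the height of cube $j$
and $R_j$ the number of evaluations in it. Let $y_j$ be the level of the call that first
produced it, with $y_j=1$ if the search first met it by a direct evaluation. Since
$f_n\ge v_j$ on cube $j$, the inequality $I'\le I_t$ in Lemma~\ref{lem:info} still
holds. Thus \eqref{eq:avg} holds for each realization of $f_n$. By the coupling, it
holds in the ideal experiment with $\omega+o(1)$ in place of $\omega$.

In the ideal experiment, $v_j$ has conditional distribution function $(v/y_j)^{n-1}$.
This law satisfies (i) and (ii) of Assumption~\ref{as:rate} with $\lambda(y)=1/y$. The
coordinates returned by a call are independent of the height. Changing $v_j$ from $v$
to $v'$ changes the mean of each observation in cube $j$ by at most $|v-v'|$, and has no
other direct effect on the run. Hence \eqref{eq:kl} holds, and so does
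Lemma~\ref{lem:deep}. Hitting $z$ requires meeting a cube with $v_j\le z$. The adaptive
and hitting parts of the preceding proof now give the theorem.

Finally, the value $\max(a,\phi)$ of a point called at level $y$ in the ideal experiment
has distribution function $(v/y)^n$, exactly as on the cone. Until it passes $z$, a
search that ignores coordinates and has budget $O(n^3)$ therefore behaves as it does on
the cone, up to $o(1)$ in total variation. \qed

\section{Proofs of Theorems for PLS-E Analysis}\label{app:upper}

\subsection{Two Further Lemmas}

Fix weights $w_1\ge\cdots\ge w_K>0$ with sum one. Call a round at level $t$ \emph{good}
if $e(t-kh)\ge w_kL'$ for $k=1,\ldots,K$, and \emph{bad} otherwise. Put
$\beta=(\eta/2)^{(K+1)^2/\eta}$.

\begin{lemma}\label{lem:stage}
Consider a stage started at $y>y_*$, for an admissible $f$.
\begin{enumerate}[(i)]
\item The level falls to $y_*$ or below with probability at most $e^{-L'}$.
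\item Let $z>y_*$. Suppose that $\frac m2\ln\frac1\eta\le L'/K$, that
$T\ge(J+K^2)/(1-\eta)$, and that every round at a level above $z$ is good with
conditional probability at least $1-\beta$. Then the level falls to $\max(z,y-Jh)$ or
below with probability at least $1-\eta^T$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof:} (i) Let $t_{j_0}$ be the first grid level that is at most
$y_*$. Every true value is at least $t_{j_0}$. Hence
$(t_{j_0}-\hat y_i)_+\le\sigma|\chi_i|/\sqrt R$, where $\chi_i$ is the standardized mean
of the noise in $\hat y_i$. The $\chi_i$ are independent standard normal variables,
independent of earlier rounds, and $E[e^{(1-\eta)\chi_i^2/2}]=\eta^{-1/2}$. By
\eqref{eq:e}, $\exp(Q_{j_0})$ is a nonnegative supermartingale starting at $1$. By
Ville's maximal inequality, it reaches $e^{L'}$ with probability at most $e^{-L'}$.

(ii) Suppose the level stays above $\max(z,y-Jh)$. Then $T$ rounds are performed, all
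above $z$ and at indices less than $J$. Let $U$ be the number of bad rounds. Only rounds
at indices $j-K+1,\ldots,j$ contribute to $Q_{j+1}$. Let $U_j$ be the number of these
that are bad, so that $\sum_jU_j\le KU$. Let $N_j$ be the number of good rounds at
index $j$.

A bad round contributes at least $-L'/K$ to $Q_{j+1}$. A good round contributes a
positive amount, which is at least $w_1L'\ge L'/K$ if the round is at index $j$. Hence
$N_j\le K+U_j$. If $j\ge K-1$ and $U_j=0$, then each of the $K-1$ preceding indices had a
good round. In that case $Q_{j+1}\ge\sum_kw_kL'=L'$ after the first round at $j$, and
$N_j\le1$. In all cases,
\[
N_j\le1+(K+1)U_j+K\,1\{j<K-1\}.
\]
Summing gives $T=U+\sum_jN_j\le J+K^2+(K+1)^2U$, so $U\ge\eta T/(K+1)^2$. Any specified
$u$ rounds are all performed above $z$ and bad with probability at most $\beta^u$. A
union bound over sets of rounds gives $2^T\beta^{\eta T/(K+1)^2}=\eta^T$. \qed

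\begin{lemma}\label{lem:screen}
Suppose $P(f(X)<y-d)\ge\pi$ for $X$ uniform on $S_y$. If
\[
M=\lceil\pi^{-1}\ln(4/\beta)\rceil,\qquad
r=\lceil8\sigma^2h^{-2}\ln(8M/\beta)\rceil,
\]
then a screening round selects a point of value less than $y-d+h$ with probability at
least $1-\beta/2$.
\end{lemma}

\noindent\textbf{Proof:} The probability that no point has value below $y-d$ is at most
$e^{-\pi M}\le\beta/4$. The probability that some sample mean has error greater than
$h/2$ is at most $2Me^{-rh^2/(8\sigma^2)}\le\beta/4$. Outside these events the conclusion
holds. \qed

\subsection{Proof of Theorem~\ref{thm:convex}}

Take $\eta=1/2$ and $K=1$, so that $\beta=16^{-4}$. Let
$s=\lceil\log_2(1/\epsilon)\rceil$ and $\theta=\min(1/2,\ell/(4n))$. Run the stages
$i=s,s-1,\ldots,1$ with $g_i=2^{i-1}\epsilon$ and
\[
h=\frac{\theta g_i}4,\quad J=\Bigl\lceil\frac4\theta\Bigr\rceil,\quad
T=2(J+1)+i,\quad L'=L+i,\quad R=\Bigl\lceil\frac{8\sigma^2L'}{h^2}\Bigr\rceil .
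\]
Choose $M$ and $r$ as in Lemma~\ref{lem:screen} with $\pi=L^{-1/2}$. By
Lemma~\ref{lem:stage}(i), the probability of failure is at most
$\sum_ie^{-L-i}<\delta$ for every admissible $f$.

Let $f$ be convex with minimizer $x_*$, and consider a round of stage $i$ at a level
$y>y_*+g_i$. As in \cite{PSZ}, convexity gives
$x_*+(1-\theta)(S_y-x_*)\subseteq S_{y-\theta(y-y_*)}\subseteq S_{y-4h}$. Therefore
\[
P(f(X)<y-4h)\ge(1-\theta)^n\ge e^{-2\theta n}\ge\pi .
\]
With probability at least $1-\beta/2$, the selected point has value less than $y-3h$.
The noise in $\hat y_1$ exceeds $h$ with probability at most $e^{-4L'}\le\beta/2$. So,
with probability at least $1-\beta$, we have $\hat y_1\le y-2h$. Then
$e(y-h)\ge2L'-\frac12\ln2\ge L'$, and the round is good.

Since $Jh\ge g_i$, Lemma~\ref{lem:stage}(ii) shows that stage $i$ reduces a gap of at
most $2g_i$ to at most $g_i$, except with probability $2^{-T}\le2^{-18-i}$. The initial
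gap is at most $1\le2g_s$, and $g_1=\epsilon$. Thus $y_*+\epsilon$ is reached with
probability at least $1-\delta-2^{-18}>3/4$.

Because $M\ln(8M/\beta)=O(L)$, a round uses $Mr+R=O(L+L'\sigma^2/h^2)$ evaluations. The
total is at most an absolute constant times
\[
\sum_{i=1}^s\left(\frac1\theta+i\right)
\left(L+\frac{(L+i)\sigma^2}{\theta^24^i\epsilon^2}\right)
=O\left(\frac L{\theta^3}\Bigl(s^2+\frac{\sigma^2}{\epsilon^2}\Bigr)\right).
\]
Finally, $s\le3\ln(1/\epsilon)\le3\sigma/\epsilon$ and $1/\theta\le4(1+n/\ell)$. \qed

\subsection{Proof of Theorem~\ref{thm:attain}}

\emph{Parameters.} Fix $\eta\le1/4$, to be chosen from $\xi$ at the end. Let $W=1$ for
single observation rounds, let $W$ be standard exponential for preassigned rounds, and
let $W=1-2\eta$ for screening rounds. Put $\gamma_k=E[(W-k\eta)_+^2]$, and let $K$ be the
largest integer $k\le\eta^{-2}$ with $\gamma_k>0$. Set $\Gamma=\sum_{k=1}^K\gamma_k$ and
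$w_k=\gamma_k/\Gamma$. As $\eta\to0$, the Riemann sum $\eta\Gamma$ tends to $1/3$, $2$
and $1/3$ in the three cases. For preassigned rounds, use the law of large numbers to
choose $m$ such that independent copies $W_i$ of $W$ satisfy
\begin{equation}\label{eq:lln}
P\Bigl(\frac1m\sum_{i=1}^m(W_i-k\eta)_+^2>(1-\eta)\gamma_k
\text{ for all }k\le K\Bigr)>1-\beta/2 .
\end{equation}

Run $s=\lceil L\rceil$ stages, with $\Delta=1/s$ and $L'=L+\ln s$. Before a stage that
starts at $y_0$, draw $\lceil n^{5/2}\rceil$ points from $S_{y_0}$ and evaluate each once.
Let $\hat y$ be the mean of these observations, and put
$\hat a=\max(y_0-\hat y,n^{-2})$. Set $a=\ell\hat a$ for screening rounds and $a=\hat a$
otherwise. Then take
\[
h=\eta a,\quad J=\Bigl\lceil\frac\Delta h\Bigr\rceil,\quad
T=\Bigl\lceil\frac{J+K^2}{1-\eta}\Bigr\rceil,\quad
R=\Bigl\lceil\frac{2\sigma^2L'}{(1-\eta)^3m\Gamma a^2}\Bigr\rceil .
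\]
For screening, choose $M$ and $r$ as in Lemma~\ref{lem:screen} with $\pi=L^{-1+\eta/2}$.
By Lemma~\ref{lem:stage}(i), the probability of failure is at most $se^{-L'}=\delta$ for
every admissible $f$.

\emph{Good rounds.} Below, $o(1)$ refers to $n\to\infty$ followed by $\delta\to0$, with
$\eta$ fixed. By Assumption~\ref{as:rate}, the mean improvement at a level $y_0>z$ is
$(1+o(1))/(n\lambda(y_0))$. Its estimate has standard deviation $O(n^{-5/4})$. The number
of stages does not depend on $n$, and all rounds of a stage lie within $\Delta=o(1)$ of
its start. Thus, with probability $1-o(1)$,
\begin{equation}\label{eq:scale}
n\lambda(y)\hat a=1+o(1)
\end{equation}
uniformly over all stages and all their round levels $y>z$. We analyze each stage
conditionally on an estimate that satisfies \eqref{eq:scale}.

We claim that a round at $y>z$ satisfies
\begin{equation}\label{eq:good}
\frac1m\sum_{i=1}^m\Bigl(\frac{y-\hat y_i}{a}-k\eta\Bigr)_+^2\ge(1-\eta)\gamma_k
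\qquad(k=1,\ldots,K)
\end{equation}
with probability at least $1-\beta$. In all three cases, the noise in $\hat y_i/a$ has
variance $O(1/L)=o(1)$. For single observation rounds, $R\to\infty$, so Chebyshev's
inequality gives $(y-\hat y_1)/a\to1$ in probability. For preassigned rounds, the $m$
variables $(y-\hat y_i)/a$ converge in law to independent standard exponential variables,
and \eqref{eq:lln} applies. For screening rounds, Assumption~\ref{as:rate} and
\eqref{eq:scale} give
\[
P\bigl(f_n(X)<y-(1-\eta)a\bigr)=L^{-(1-\eta)+o(1)}\ge\pi .
\]
By Lemma~\ref{lem:screen}, the selected point then has value less than $y-(1-2\eta)a$
with probability at least $1-\beta/2$. This proves the claim.

For small $\delta$ we have $\frac m2\ln\frac1\eta\le\eta w_KL'\le L'/K$. Hence
\eqref{eq:good} implies
\[
e(y-kh)\ge\frac{w_kL'}{1-\eta}-\frac m2\ln\frac1\eta\ge w_kL',
\]
so the round is good. Lemma~\ref{lem:stage}(ii) applies, and $T\to\infty$ as
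$n\to\infty$. With probability $1-o(1)$, every stage therefore lowers the level by
$Jh\in[\Delta,\Delta+h]$ until the level is at most $z$. Since $s\Delta=1$, such a level
is called. It is above $y_*$ except with probability at most $\delta$.

\emph{Cost.} The preliminary estimates use $o(n^3)$ evaluations. Screening uses
$Mr=O(L^{1-\eta/2}\ell\sigma^2/a^2)=o(R)$ evaluations per round. A stage thus costs at
most
\[
(1+o(1))\,TmR=(1+o(1))\frac{2\sigma^2L\Delta}{(1-\eta)^4\,\eta\Gamma\,a^3}.
\]
Insert \eqref{eq:scale} and sum over the stages that start above $z$. The sum of
$\Delta\lambda(y_0)^3$ over these stages is at most $H+o(1)$. The total cost is therefore
at most
\[
(1+o(1))\frac{BL}{3(1-\eta)^4\,\eta\Gamma},
\]
divided by a further $\ell^3$ for screening rounds. As $\eta\to0$, $3\eta\Gamma$ tends to
$1$, $6$ and $1$ in the three cases. Choosing $\eta$ small in terms of $\xi$ alone makes
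the cost at most $(1+\xi)BL/G$. \qed

\end{appendices}

\end{document}
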